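\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,cite,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbb R}
\newcommand{\symm}{\mathbb S}
\newcommand{\inprod}[2]{\langle #1, #2 \rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\KKT}{\mathrm{KKT}}
\newcommand{\Shat}{\widehat S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}

\title{A short proof of local linear convergence of the primal--dual
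hybrid gradient algorithm for semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal--dual hybrid gradient (PDHG) method for semidefinite programming
(SDP) is known to reach a linear rate when its limit is strictly
complementary, whether or not the solution is unique.  The existing proofs
either linearize the projection onto the semidefinite cone or establish a
growth condition uniformly over nearby solutions.  We give a self-contained
proof, about a page long, that does neither.  The one-step decrease of the
squared distance to the limit controls the residual of a system of linear
equations, and strict complementarity makes every nearby solution of that
system a KKT point.  Fej\'er monotonicity and the Pythagorean theorem then
give Q-linear convergence.  The same two facts yield short proofs of uniform
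local linear convergence, of metric subregularity, and of the spectral bound
on the asymptotic rate.
\end{abstract}

\section{Introduction}

First-order methods often solve semidefinite programs to higher accuracy
than their worst-case bounds predict.  Recent work traces this behavior to
strict complementarity of the solution that the method approaches
\cite{KJY26,Jiang26,DLY26}.  This paper gives an elementary proof of that
explanation for the primal--dual hybrid gradient (PDHG) algorithm.

Let $\symm^n$ be the space of real symmetric matrices of order $n$ and
$\symm^n_+$ its positive semidefinite (PSD) cone.  Given $C\in\symm^n$,
$b\in\reals^m$, and a linear map $\cA\colon\symm^n\to\reals^m$ with adjoint
$\cA^*$, the problems of interest are
\begin{equation}\label{eq:sdp}
\begin{array}{lll}
\text{Primal:} & \text{minimize} & \inprod{C}{X}\\
 & \text{subject to} & \cA X=b,\ X\succeq0
\end{array}
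\qquad
\begin{array}{lll}
\text{Dual:} & \text{maximize} & b^{\mathsf T}y\\
 & \text{subject to} & C-\cA^*y\succeq0 .
\end{array}
\end{equation}
With stepsizes $\tau,\sigma>0$, PDHG \cite{EZC10,CP11} updates the pair
$z_k=(X_k,y_k)$ by
\begin{equation}\label{eq:pdhg}
X_{k+1}=\Pi_{\symm^n_+}\big(X_k-\tau(C-\cA^*y_k)\big),\qquad
y_{k+1}=y_k+\sigma\big(b-\cA(2X_{k+1}-X_k)\big),
\end{equation}
where $\Pi_{\symm^n_+}$ is the Euclidean projection.  Except in
Section~\ref{sec:large}, we impose the usual condition
\begin{equation}\label{eq:stepsize}
\tau\sigma\|\cA\|^2<1 .
\end{equation}

The main convergence theorem of Jiang \cite[Theorem~5.4]{Jiang26} concerns a
PDHG sequence with a strictly complementary limit.  It states that the
distances to the solution set and to the limit both eventually decrease
Q-linearly, in the natural metric of the method.  No nondegeneracy is
assumed, so the solutions may form a continuum, and this is the source of
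the difficulty.  The proof in \cite{Jiang26} linearizes the iteration at a
solution that moves with the iterate.  The proof of Ding, Lu, and Yang
\cite{DLY26} establishes quadratic growth around all nearby solutions and
converts it into metric subregularity.  Both need estimates that are uniform
along the solution set.

\paragraph{Contributions.}
The results below are known; the contribution lies in their proofs.
\begin{itemize}
\item \textit{An elementary proof of linear convergence.}
We prove Jiang's theorem in full (Theorem~\ref{thm:main}) from one estimate
at the limit $(X_\star,y_\star,S_\star)$.  The idea is to measure the
distance to the solutions of the \emph{linear} equations
\[
\cA X=b,\qquad XS_\star=0,\qquad X_\star(C-\cA^*y)=0 .
\]
The basic one-step identity of PDHG already bounds the residual of these
equations, and for linear equations the residual bounds the distance.  The
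proof uses no derivative of the projection, no error bound for conic systems,
and no uniformity argument.

\item \textit{Short proofs of the refinements.}
From the same lemmas we deduce uniform local linear convergence, metric
subregularity \cite[Corollary~5.5]{Jiang26}, and the spectral bound on the
rate \cite[Theorem~5.6]{Jiang26}.  For the last of these, it suffices to know
that the PDHG map is differentiable at one point.  After a change of metric,
the arguments cover all stepsizes with $\tau\sigma\|\cA\|^2<4/3$.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:related} describes earlier proofs and the ideas taken from
them.  Section~\ref{sec:prelim} derives the one-step identity, and
Section~\ref{sec:main} completes the proof of the main theorem.  The
refinements are in Section~\ref{sec:further}, followed by closing remarks in
Section~\ref{sec:conclusion}.

\section{Related work}\label{sec:related}

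\paragraph{Proofs by linearization.}
Kang, Jiang, and Yang \cite{KJY26} obtained local linear convergence under
strict complementarity for the alternating direction method of multipliers
(ADMM), through a refined bound on the linearization error of
$\Pi_{\symm^n_+}$.  Jiang \cite{Jiang26} treated PDHG by linearizing at the
projection of each iterate onto the affine hull of the KKT set.  We borrow
this projection.  A second argument in \cite{Jiang26} derives the result
from an ADMM error bound of \cite{KJY26}.  The revision \cite{Jiang26b}
enlarges the range of stepsizes.

\paragraph{Proofs by quadratic growth.}
Ding, Lu, and Yang \cite{DLY26} cover PDHG and ADMM for a large class of
cones, by way of augmented Lagrangians and a version of the smoothed gap
studied in \cite{Fercoq22}.  Li et al.\ \cite{LHL26} prove a related growth
condition for conic quadratic programs.  Ding and Yang \cite[(32)]{DY26}
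analyze a Bregman variant of PDHG by comparing the error to the limit with its
one-step decrease, as we do; their comparison passes through quadratic growth
of the smoothed gap.  Underlying these works is the fact that a bounded PSD
matrix $X$ lies within $O(\inprod{X}{S}^{1/2})$ of the face exposed by a fixed
$S\succeq0$ \cite{Sturm00,DU20}.  Inequality~\eqref{eq:product} below is an
elementary form of this fact.  Entrywise estimates of the same kind are
applied to a particular SDP in \cite[Example~4.4]{Jiang26b}.

\paragraph{Fej\'er monotonicity.}
The metric we use comes from the proximal point interpretation of PDHG
\cite{HY12}.  Lemma~\ref{lem:identity} is the standard one-step estimate
\cite{CP11,CP16}, which for conic programs can be written as an equality.
It is classical that the distance from a Fej\'er monotone sequence to its
limit is at most twice its distance to the target set \cite{BB96}.  This bound
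is used for PDHG in \cite{LY23,Jiang26}, and \eqref{eq:pythagoras} is a
variant of it.

\section{Preliminaries}\label{sec:prelim}

This section fixes the setting and proves the one property of PDHG on which
the main theorem rests.

\subsection{Notation}

Matrices carry the trace inner product, the Frobenius norm
$\|\cdot\|_{\mathsf F}$, and the spectral norm $\|\cdot\|_2$.  Norms without a
subscript are Euclidean norms or the operator norms they induce.  On
$\symm^n\times\reals^m$, let
\[
P=\begin{bmatrix}\tau^{-1}\mathrm{Id}&\cA^*\\ \cA&\sigma^{-1}I\end{bmatrix},
\qquad \inprod{h}{h'}_P=\inprod{h}{Ph'},\qquad \|h\|_P^2=\inprod{h}{h}_P .
\]
Completing the square gives
\begin{equation}\label{eq:square}
\|(U,v)\|_P^2=\tau^{-1}\|U\|_{\mathsf F}^2-\sigma\|\cA U\|^2
+\sigma\|\cA U+\sigma^{-1}v\|^2 ,
\end{equation}
so $\|\cdot\|_P$ is a norm under \eqref{eq:stepsize} and a seminorm when
$\tau\sigma\|\cA\|^2=1$.  Distances and closed balls for $\|\cdot\|_P$ are
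written $\dist_P$ and $\cB^P_\epsilon(z)$.

\subsection{Problem setting}

A pair $z=(X,y)$ with slack $S=C-\cA^*y$ is a \emph{KKT point} of
\eqref{eq:sdp} if
\[
\cA X=b,\qquad X\succeq0,\qquad S\succeq0,\qquad\inprod{X}{S}=0 .
\]
Let $\cZ_\star$ be the set of KKT points and $d_P(z)=\dist_P(z,\cZ_\star)$.
At a KKT point $z_\star=(X_\star,y_\star)$ with slack $S_\star$, we have
$X_\star S_\star=0$.  The point is \emph{strictly complementary} when
$X_\star+S_\star\succ0$, that is, when
\begin{equation}\label{eq:sc}
\Null(S_\star)=\Range(X_\star),\qquad \Null(X_\star)=\Range(S_\star).
\end{equation}
As in \cite{Jiang26}, $\cM$ then denotes the set of KKT points with
$\Range(X)=\Range(X_\star)$ and $\Range(S)=\Range(S_\star)$.

\begin{assumption}\label{asp:sc}
The sequence $\{z_k\}$ generated by \eqref{eq:pdhg} has a limit
$z_\star\in\cZ_\star$ that is strictly complementary.
\end{assumption}

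This is the hypothesis of \cite[Theorem~5.4]{Jiang26}.  Surjectivity of
$\cA$, which is also assumed there, will not be needed.

\subsection{The one-step identity}

Write $Rz=z_+=(X_+,y_+)$ for the result of one step \eqref{eq:pdhg} from
$z=(X,y)$, and define
\[
\Shat=C-\cA^*y+\tau^{-1}(X_+-X),\qquad
\Delta(z,\bar z)=\|z-\bar z\|_P^2-\|Rz-\bar z\|_P^2 .
\]
The matrices $X_+$ and $\tau\Shat$ are the positive and negative parts of
$X-\tau(C-\cA^*y)$.  Hence $X_+\succeq0$, $\Shat\succeq0$, and
$\inprod{X_+}{\Shat}=0$.

\begin{lemma}\label{lem:identity}
For all $\tau,\sigma>0$, all $z$, and every KKT point $\bar z=(\bar X,\bar y)$
with slack $\bar S$,
\begin{align}
P(z-z_+)&=\big(C-\cA^*y_+-\Shat,\ \cA X_+-b\big),\label{eq:residual}\\
\Delta(z,\bar z)&=\|z-z_+\|_P^2+2\inprod{X_+}{\bar S}+2\inprod{\bar X}{\Shat}.
\label{eq:identity}
\end{align}
\end{lemma}
\begin{proof}
The two blocks of \eqref{eq:residual} restate the definitions of $\Shat$ and
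$y_+$.  Substitute $C=\cA^*\bar y+\bar S$ and $b=\cA\bar X$ in
\eqref{eq:residual} and take the inner product with $z_+-\bar z$.  The terms
containing $\cA$ cancel, which leaves
\[
\inprod{z-z_+}{z_+-\bar z}_P=\inprod{\bar S-\Shat}{X_+-\bar X}
=\inprod{X_+}{\bar S}+\inprod{\bar X}{\Shat}.
\]
Expanding $\|(z-z_+)+(z_+-\bar z)\|_P^2$ gives \eqref{eq:identity}.
\end{proof}

The last two terms in \eqref{eq:identity} are nonnegative.  If
$\tau\sigma\|\cA\|^2\le1$, discarding them and taking the infimum over
$\bar z$ in a nonempty set $\cC\subseteq\cZ_\star$ gives the Fej\'er
inequality
\begin{equation}\label{eq:fejer}
\dist_P(Rz,\cC)^2+\|z-Rz\|_P^2\le\dist_P(z,\cC)^2 .
\end{equation}
In particular, under \eqref{eq:stepsize}, $R$ fixes every KKT point.

\section{Linear convergence under strict complementarity}\label{sec:main}

Fix $z_\star\in\cZ_\star$ and consider the affine map and its zero set
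\begin{equation}\label{eq:Phi}
\Phi(X,y)=\big(\cA X-b,\ XS_\star,\ X_\star(C-\cA^*y)\big),\qquad
\cE=\{z\mid\Phi(z)=0\}.
\end{equation}
The set $\cE$ is an affine subspace through $z_\star$.  We prove two facts
about it and then combine them.

\subsection{Nearby solutions of the linear system}

The first fact is the only step of the proof that uses strict
complementarity.

\begin{lemma}\label{lem:affine}
Suppose $z_\star$ is strictly complementary.  Then every point of $\cE$
sufficiently close to $z_\star$ is a KKT point.
\end{lemma}
\begin{proof}
Let $(X,y)\in\cE$ have slack $S$.  Since $S_\star X=0$, \eqref{eq:sc} gives
$\Range(X)\subseteq\Range(X_\star)$.  On this subspace $X_\star$ is positive
definite, and so is $X$ if it is close to $X_\star$.  Hence $X\succeq0$.
In the same way, $\Range(S)\subseteq\Range(S_\star)$ and $S\succeq0$.  The two
ranges are orthogonal, so $\inprod{X}{S}=0$.
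\end{proof}

\subsection{A lower bound on the one-step decrease}

The second fact holds at every KKT point.  It comes from keeping the two
terms that were discarded in \eqref{eq:fejer}.

\begin{lemma}\label{lem:decrease}
Suppose \eqref{eq:stepsize} holds and $z_\star\in\cZ_\star$.  There is a
constant $c\ge1$ such that
\[
\dist_P(z,\cE)^2\le c\,\Delta(z,z_\star)\qquad
\text{for all } z\in\cB^P_1(z_\star).
\]
\end{lemma}
\begin{proof}
Write $\Delta=\Delta(z,z_\star)$, so that $\Delta\le1$.  The constants in
$O(\cdot)$ below do not depend on $z$.  With $\bar z=z_\star$, the three terms
on the right of \eqref{eq:identity} are nonnegative, so each is at most
$\Delta$.  The first term and \eqref{eq:residual} give
\[
z-z_+=O(\sqrt\Delta),\qquad \cA X_+-b=O(\sqrt\Delta),\qquad
C-\cA^*y_+-\Shat=O(\sqrt\Delta).
\]
In particular, $X_+$ and $\Shat$ are bounded.  For $U,V\succeq0$, the
factorization $UV=U^{1/2}(U^{1/2}V^{1/2})V^{1/2}$ shows that
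\begin{equation}\label{eq:product}
\|UV\|_{\mathsf F}^2\le\|U\|_2\,\|V\|_2\,\inprod{U}{V}.
\end{equation}
The other two terms therefore give $X_+S_\star=O(\sqrt\Delta)$ and
$X_\star\Shat=O(\sqrt\Delta)$.  Altogether $\Phi(z_+)=O(\sqrt\Delta)$, and
since $\Phi$ is affine, $\Phi(z)=O(\sqrt\Delta)$ as well.  Finally, write
$\Phi(z)=L(z-z_\star)$ with $L$ linear, and let $L^\dagger$ be the
pseudoinverse of $L$.  The point $z-L^\dagger\Phi(z)$ belongs to $\cE$, so
$\dist_P(z,\cE)=O(\sqrt\Delta)$.
\end{proof}

\subsection{Local linear convergence}

It remains to observe that an iterate is almost as far from $\cE$ as from the
limit.

\begin{theorem}[Linear convergence under strict complementarity]
\label{thm:main}
Suppose \eqref{eq:stepsize} and Assumption~\ref{asp:sc} hold.  There exist
$\rho\in(0,1)$ and $k_0$ such that, for every set $\cC$ with
$z_\star\in\cC\subseteq\cZ_\star$,
\begin{equation}\label{eq:main}
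\dist_P(z_{k+1},\cC)\le\rho\,\dist_P(z_k,\cC)\qquad\text{for all } k\ge k_0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\tilde z_k$ be the $P$-orthogonal projection of $z_k$ onto $\cE$.  Both
$z_k$ and $\tilde z_k$ tend to $z_\star$.  By Lemma~\ref{lem:affine}, there is
$k_0$ such that $z_k\in\cB^P_1(z_\star)$ and $\tilde z_k\in\cZ_\star$ for
$k\ge k_0$.  Fix such a $k$.  By \eqref{eq:fejer}, $\|z_j-\tilde z_k\|_P$ is
nonincreasing in $j$, so $\|z_\star-\tilde z_k\|_P\le\|z_k-\tilde z_k\|_P$.
The Pythagorean theorem gives
\begin{equation}\label{eq:pythagoras}
\|z_k-z_\star\|_P^2=\|z_k-\tilde z_k\|_P^2+\|\tilde z_k-z_\star\|_P^2
\le2\|z_k-\tilde z_k\|_P^2 .
\end{equation}
By Lemma~\ref{lem:decrease}, the right side is at most
$2c\,(\|z_k-z_\star\|_P^2-\|z_{k+1}-z_\star\|_P^2)$.  Hence
\begin{equation}\label{eq:q}
\|z_{k+1}-z_\star\|_P\le q\,\|z_k-z_\star\|_P,\qquad q=\sqrt{1-1/(2c)} .
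\end{equation}
It follows that
$\|z_k-z_{k+1}\|_P\ge(1-q)\|z_k-z_\star\|_P\ge(1-q)\dist_P(z_k,\cC)$.
Inserting this in \eqref{eq:fejer} proves \eqref{eq:main} with
$\rho=\sqrt{1-(1-q)^2}$.
\end{proof}

The choices $\cC=\cM$ and $\cC=\{z_\star\}$ give the two assertions of
\cite[Theorem~5.4]{Jiang26}.  The second is stated there with the factor
$\sqrt{1-(1-\rho)^2/4}$, which is larger than $\rho$.  By equivalence of norms,
$X_k$, $y_k$, and $C-\cA^*y_k$ converge R-linearly in any norm.

\paragraph{Comparison with the earlier proofs.}
The proof in \cite{Jiang26} describes the KKT set near $z_\star$, imports the
spectral formula for the derivative of $\Pi_{\symm^n_+}$, and computes the
fixed space of the derivative of $R$ at each point of $\cM$.  It then uses
compactness to make both the normal contraction and the Taylor remainder
uniform along $\cM$ \cite[Lemmas~5.1--5.3]{Jiang26}.  Of these steps we keep
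only one inclusion of the first, namely Lemma~\ref{lem:affine}.

The proof in \cite{DLY26}, specialized to SDP, bounds the distance to a face
of the cone, passes to the solution set by bounded linear regularity, and
makes the constants uniform over nearby solutions
\cite[Propositions~1 and~2, Lemma~1]{DLY26}.  An equivalence theorem turns the
resulting growth condition into metric subregularity, which gives the rate
\cite[Theorem~1, Proposition~5]{DLY26}.  Lemma~\ref{lem:decrease} is a
counterpart of that growth condition, but it concerns one solution and an
affine target.  Because the target is affine, \eqref{eq:product} and a
pseudoinverse replace the facial estimate and bounded linear regularity.
Because the estimate bounds $\Delta$ itself, neither the smoothed gap nor the
equivalence theorem is needed.  Because of \eqref{eq:pythagoras}, one solution
is enough.  The framework of \cite{DLY26} does, however, cover cones that we do
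not consider.

\section{Uniform convergence, the asymptotic rate, and larger stepsizes}
\label{sec:further}

This section derives the known refinements of Theorem~\ref{thm:main} from the
same two lemmas.  The constants $c$ and $q$ are those of
Lemma~\ref{lem:decrease} and \eqref{eq:q}, and $\tilde z$ is the
$P$-orthogonal projection of $z$ onto $\cE$.

\subsection{Uniform local linear convergence}

The function $\Delta(z,\cdot)$ is affine, and it is nonnegative on
$\cZ_\star$.  A lower bound at $z_\star$ therefore spreads to nearby
solutions.  A similar use of the relative interior appears in
\cite[Lemma~1]{DLY26}.

\begin{proposition}\label{prop:uniform}
Suppose \eqref{eq:stepsize} holds and $z_\star\in\cZ_\star$ is strictly
complementary.  There is $\epsilon>0$ such that, for all
$z\in\cB^P_\epsilon(z_\star)$,
\begin{equation}\label{eq:uniform}
d_P(Rz)\le\|Rz-\tilde z\|_P\le q\,\|z-\tilde z\|_P=q\,d_P(z).
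\end{equation}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:affine}, choose $\epsilon\le1/2$ with
$\cE\cap\cB^P_{2\epsilon}(z_\star)\subseteq\cZ_\star$.  Then $\tilde z$ and
$2\tilde z-z_\star$ are KKT points, and Lemma~\ref{lem:decrease} gives
\[
2\Delta(z,\tilde z)=\Delta(z,z_\star)+\Delta(z,2\tilde z-z_\star)
\ge\Delta(z,z_\star)\ge\|z-\tilde z\|_P^2/c .
\]
This proves the inequalities in \eqref{eq:uniform}.  A KKT point $\bar z$
strictly closer to $z$ than $\tilde z$ would lie in $\cB^P_1(z_\star)$ and
satisfy $\Delta(\bar z,z_\star)=0$.  Lemma~\ref{lem:decrease} would place it in
$\cE$, contrary to the definition of $\tilde z$.  This proves the equality.
\end{proof}

Let $F_\KKT(X,y)=(C-\cA^*y+N_{\symm^n_+}(X),\,\cA X-b)$, where
$N_{\symm^n_+}$ is the normal cone.  This mapping is \emph{metrically
subregular} at $z_\star$ for $0$ if
$\dist(z,\cZ_\star)\le\kappa\dist(0,F_\KKT(z))$ for some $\kappa>0$ and all
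$z$ near $z_\star$.

\begin{corollary}[\cite{DLY26,Jiang26}]\label{cor:msr}
At a strictly complementary KKT point, $F_\KKT$ is metrically subregular
for~$0$.
\end{corollary}
\begin{proof}
Take any stepsizes satisfying \eqref{eq:stepsize}.  By \eqref{eq:uniform} and
the triangle inequality, $(1-q)d_P(z)\le\|z-Rz\|_P$ near $z_\star$.  If
$r=(r_X,r_y)\in F_\KKT(z)$, then
$X=\Pi_{\symm^n_+}(X-\tau(C-\cA^*y-r_X))$, and hence
\begin{equation}\label{eq:step-residual}
\|X_+-X\|_{\mathsf F}\le\tau\|r_X\|_{\mathsf F},\qquad
y_+-y=-\sigma\big(r_y+2\cA(X_+-X)\big).
\end{equation}
Thus $\|z-Rz\|_P=O(\|r\|)$, and so $d_P(z)=O(\|r\|)$.
\end{proof}

Metric subregularity is in fact equivalent to uniform local linear convergence
\cite[Theorem~4.1]{Jiang26}; see Appendix~\ref{app:msr}.

\subsection{The asymptotic rate}

Under strict complementarity, $X_\star-\tau S_\star$ is nonsingular.  We have
$\Pi_{\symm^n_+}(Z)=\frac12(Z+(Z^2)^{1/2})$, and the square root is smooth on
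positive definite matrices, so $R$ has a derivative $G_\star$ at $z_\star$.
No formula for $G_\star$ is needed.  Let $\rho_\star$ be the largest modulus
of an eigenvalue $\lambda\ne1$ of $G_\star$, or zero if there is none.  Let
$\cT=\cE-z_\star$; by \eqref{eq:sc}, this is the tangent space $\cT_\cM$ of
\cite{Jiang26}.

\begin{theorem}[Spectral bound on the rate]\label{thm:rate}
Suppose \eqref{eq:stepsize} and Assumption~\ref{asp:sc} hold.
\begin{enumerate}[label=(\alph*)]
\item We have $\rho_\star\le q<1$, and the powers of $G_\star$ tend to the
$P$-orthogonal projector onto $\cT$.
\item For each $\rho\in(\rho_\star,1)$, the quantities $\|z_k-z_\star\|_P$,
$\dist_P(z_k,\cM)$, and $\|z_{k+1}-z_k\|_P$ are $O(\rho^k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $t\in\cT$, and let $u$ be $P$-orthogonal to $\cT$.  For small $s$,
$R$ fixes $z_\star+st$ by Lemma~\ref{lem:affine}, so $G_\star t=t$.  Taking
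$z=z_\star+su$ in \eqref{eq:uniform} and letting $s\to0$ gives
$\|G_\star u\|_P\le q\|u\|_P$.  In the same way, \eqref{eq:fejer} with
$\cC=\{z_\star\}$ gives $\|G_\star h\|_P\le\|h\|_P$ for all $h$.  For
$h=u+st$, this reads
\[
\|G_\star u\|_P^2+2s\inprod{G_\star u}{t}_P\le\|u\|_P^2
\qquad\text{for all } s\in\reals,
\]
which forces $\inprod{G_\star u}{t}_P=0$.  Thus $G_\star$ is the direct sum of
the identity on $\cT$ and a map $N$ of norm at most $q$ on the $P$-orthogonal
complement.  Part (a) follows, and $\rho_\star$ is the spectral radius of $N$.

(b) The component of $z_k-z_\star$ in that complement is $u_k=z_k-\tilde z_k$.
Differentiability at $z_\star$ and \eqref{eq:pythagoras} give
\[
u_{k+1}=Nu_k+o(\|z_k-z_\star\|_P)=Nu_k+o(\|u_k\|_P).
\]
Choose a norm in which $N$ has operator norm less than $\rho$.  In this norm,
$u_k$ eventually shrinks by the factor $\rho$ at every step, so
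$u_k=O(\rho^k)$.  By \eqref{eq:pythagoras}, $\|z_k-z_\star\|_P=O(\rho^k)$.  The
other two bounds follow from $z_\star\in\cM$ and the triangle inequality.
\end{proof}

\subsection{Larger stepsizes}\label{sec:large}

When $\tau\sigma\|\cA\|^2\ge1$, the operator $P$ no longer defines a norm.  We
use instead
\[
M=P+\diag\big(\tfrac{\sigma}{2}\cA^*\cA,\,0\big).
\]
This choice and the computation below follow
\cite[Proposition~4.2]{Jiang26b}, where the metric is traced to earlier work.

\begin{proposition}\label{prop:large}
Suppose $\tau\sigma\|\cA\|^2<4/3$.  Then $M\succ0$, and
Theorem~\ref{thm:main}, Proposition~\ref{prop:uniform}, and
Theorem~\ref{thm:rate} hold without \eqref{eq:stepsize} when norms and
projections are taken with respect to $M$.  If $\tau\sigma\|\cA\|^2=1$ and
Assumption~\ref{asp:sc} holds, then $d_P(z_k)$ also eventually decreases
Q-linearly.
\end{proposition}
\begin{proof}
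Adding $\frac\sigma2\|\cA U\|^2$ to \eqref{eq:square} shows that $M\succ0$.
Let $(U,v)=z-z_+$ and $w=\cA U+\sigma^{-1}v$.  By \eqref{eq:residual},
$\cA X_+-b=w$ and $\cA X-b=w+\cA U$.  For $\bar z\in\cZ_\star$, replacing $P$
by $M$ therefore adds $\frac\sigma2(\|w+\cA U\|^2-\|w\|^2)$ to
$\Delta(z,\bar z)$.  By \eqref{eq:square}, the term $\|z-z_+\|_P^2$ in
\eqref{eq:identity} then becomes
\[
\tau^{-1}\|U\|_{\mathsf F}^2-\tfrac{3\sigma}{4}\|\cA U\|^2
+\sigma\|w+\tfrac12\cA U\|^2 .
\]
This quadratic form in $(U,v)$ is positive definite, so it is at least
$\delta\|z-z_+\|_M^2$ for some $\delta\in(0,1]$.  The earlier proofs use
\eqref{eq:identity} only as a lower bound on $\Delta$, and \eqref{eq:residual}
is unaffected.  They apply with the factor $\delta$ in front of the squared
step in \eqref{eq:fejer}, and give $\rho=\sqrt{1-\delta(1-q)^2}$ in
Theorem~\ref{thm:main}.

Now let $\tau\sigma\|\cA\|^2=1$.  By \eqref{eq:residual}, $P(z_k-z_{k+1})$
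belongs to $F_\KKT(z_{k+1})$, and its norm is at most
$\|P\|^{1/2}\|z_k-z_{k+1}\|_P$.  Corollary~\ref{cor:msr} gives
$d_P(z_{k+1})\le\kappa\|z_k-z_{k+1}\|_P$ for some $\kappa>0$ and all large
$k$.  By \eqref{eq:fejer}, $d_P(z_{k+1})\le\kappa(1+\kappa^2)^{-1/2}d_P(z_k)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Local linear convergence of PDHG for SDP rests on two separate facts.  Near
any KKT point, a step decreases the squared error by at least a fixed multiple
of the squared distance to the affine set $\cE$.  Under strict complementarity,
$\cE$ consists locally of solutions.  The separation also shows what fails in
the sublinear instance of \cite[Example~6.1]{Jiang26}: there $\cE$ is a line,
parametrized by $X_{12}$, while the KKT point is unique.  The argument takes
strict complementarity of the limit as a hypothesis, and it does not tell
which starting points lead to such a limit.

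\appendix
\section{Metric subregularity and uniform convergence}\label{app:msr}

For completeness, we include the characterization in
\cite[Theorem~4.1]{Jiang26}.  It is a general property of proximal point
methods and is not used above.  The argument is the known one
\cite{Lev09,vTPVZ25,Jiang26,Jiang26b}, and we claim no simplification of it.

\begin{proposition}
Suppose \eqref{eq:stepsize} holds and $z_\star\in\cZ_\star$.  Each of the
following statements is equivalent to
\begin{equation}\label{eq:eb}
d_P(z)=O(\|z-Rz\|_P)\qquad\text{for $z$ near $z_\star$.}
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item Metric subregularity of $F_\KKT$ holds at $z_\star$ for $0$.
\item For some $\rho\in(0,1)$, $d_P(Rz)\le\rho\,d_P(z)$ on a $P$-ball around
$z_\star$.
\item For some $\gamma\ge1$ and $\theta\in(0,1)$,
$d_P(R^kz)\le\gamma\theta^kd_P(z)$ for all $k\ge0$ on a $P$-ball around
$z_\star$.
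\end{enumerate}
A PDHG sequence that enters the ball in \textup{(b)} has a limit
$z_\infty\in\cZ_\star$, and from then on $\|z_k-z_\infty\|_P$ contracts by the
factor $\sqrt{1-(1-\rho)^2/4}$ at every step.
\end{proposition}
\begin{proof}
By \eqref{eq:fejer}, $R$ maps each $P$-ball around $z_\star$ into itself.
Since $P(z-Rz)\in F_\KKT(Rz)$, (a) gives $d_P(Rz)=O(\|z-Rz\|_P)$ and hence
\eqref{eq:eb}.  Conversely, \eqref{eq:eb} and \eqref{eq:step-residual} give
(a).  Next, \eqref{eq:eb} and \eqref{eq:fejer} give (b), and iterating (b)
gives (c).  Under (c), fix $k$ with $\gamma\theta^k\le1/2$.  Then
$d_P(z)\le2\|z-R^kz\|_P$, and \eqref{eq:eb} follows because $R$ is Lipschitz.

Inside the ball in (b), the bounds $\|z_k-z_{k+1}\|_P\le d_P(z_k)$ decay
geometrically, so $z_k$ converges to a point $z_\infty$ of the closed set
$\cZ_\star$.  For every $\bar z\in\cZ_\star$ we have
$\|z_\infty-\bar z\|_P\le\|z_k-\bar z\|_P$, and therefore
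\[
\|z_k-z_\infty\|_P\le2d_P(z_k)\le\frac{2}{1-\rho}\|z_k-z_{k+1}\|_P .
\]
The last claim now follows from \eqref{eq:fejer} with $\cC=\{z_\infty\}$.
\end{proof}

\end{document}
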